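# Minimax Extended Delivery Time for Non-work-preserving Transmission over Multiple Channels with Arbitrary Primary Traffic and Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user that loses its packet at every interruption or handoff must commit to a channel before knowing whether that channel will last. We determine the worst-case cost of this commitment. The user has one transmitter, monitors the occupancy and rate of $N\ge2$ channels, and hands off instantaneously. It transmits $s\ge1$ times as fast as a clairvoyant user who knows the future. With $k=\lfloor s\rfloor$, we construct a randomized handoff rule, using no traffic statistics, whose mean extended delivery time is at most

$$R=1+2\Big/\int_0^\infty e^{-(N-1)u}\Big(\sum_{i<k}\frac{u^i}{i!}\Big)^{N}du$$

times that of the clairvoyant user, under every stationary law of primary traffic and fading. No causal policy can guarantee a smaller factor, even if it knows the law. Without fading, the factor remains exact for $s<2$ and is tight within an absolute constant otherwise. For channels without fading we also give upper bounds under perfect and imperfect periodic sensing. Finally, the exact worst-case throughput ratio, with fading allowed, is the mean waiting time of the $k$-fold birthday problem divided by $N$. If this ratio exceeds one, the average backlog under Poisson arrivals can be kept within an explicit factor of the clairvoyant backlog at every load. If it is below one, there are conditions under which the clairvoyant queue is stable and every causal queue is unstable.

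## I. Introduction

Much of the licensed spectrum lies unused at any given moment. Interweave cognitive radio lets a secondary user (SU) transmit in these gaps, provided that it yields when the primary user (PU) returns. A secondary packet may therefore need several attempts and several spectrum handoffs. The time from its arrival to the end of the successful attempt is its extended delivery time (EDT) [3]. Under the non-work-preserving strategy, every attempt starts from the first bit.

With one channel the SU has nothing to decide, since it should transmit whenever it can. With several channels, it cannot tell which one will remain usable long enough, and it cannot revise its choice without losing what it has sent. This paper asks how much delay that uncertainty must cost, and which handoff rule achieves the least cost.

### A. Previous Work

Usman, Yang and Alouini [1] derive the EDT distribution for non-work-preserving transmission over one channel with exponential busy and idle periods. They treat continuous, periodic and imperfect sensing, and apply the results to an M/G/1 queue. The work-preserving case appears in [2]. For several channels, [4] evaluates the mean EDT of handoff schemes in a priority queuing model, [5] studies delay-optimal access to Markov channels, and [6] minimizes the expected transfer time of a file. Each of these works relies on a specific traffic model.

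Guarantees without a traffic model come from online scheduling, where the comparison of a faster causal scheduler with a clairvoyant one was introduced in [7]. It is applied to jammed links in [8], [9], where the main decision is which packet size to send. The problem closest to ours is that of Awerbuch, Azar, Fiat and Leighton [10], who place a job on one of $N$ workstations with adversarial availability. They succeed with good probability when some workstation is available for longer than the job needs by a factor of order $\log N$.

Our proofs use four earlier ideas. Abernethy, Warmuth and Yellin [11] and Abernethy and Warmuth [12] solve prediction games by averaging over random continuations. The guessing game in Lemma 3 below, in its expected-score form, is of the type solved in [12]. Switching with a probability given by a ratio of successive weights is the device of [13]. The Appendix adapts the counting argument behind the 123 theorem of Alon and Yuster [14]. The backlog tail is bounded by Kingman's martingale method [15].

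### B. Contribution

We solve the worst-case handoff problem for an SU that monitors all channels continuously and switches instantaneously. For every $N\ge2$ and every real $s\ge1$, the best guarantee on the ratio of causal to clairvoyant mean EDT, over all stationary primary traffic and fading, is exactly the number $R$ in the abstract. It equals $2N-1$ at equal speed and has order $1+N^{1/k}/k$ in general. We also obtain the exact worst-case probability of finishing later than the clairvoyant user and the exact worst-case throughput ratio. When that ratio exceeds one, we bound the backlog at every Poisson load. We are not aware of earlier exact results of this kind.

Three points separate the problem from the games in [11], [12]. First, the SU cannot redraw its choice freely, because a late handoff gains nothing. Second, delay depends on the probability of having no success, and the expected number of successes does not control it. Third, a missed opportunity may be followed by an arbitrarily long wait. One potential function settles the first two points, and an inequality for stationary monotone maps settles the third without loss.

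Section II states the model. Section III analyzes the EDT of a single packet, Section IV treats the secondary queue, and Section V concludes.

## II. System Model and Problem Formulation

Channel $j\in\{1,\dots,N\}$ has an idle set, which is a locally finite union of disjoint closed intervals. It also has a locally integrable rate $r_j(t)\ge0$, for example $W\log_2(1+\gamma_j(t))$ with bandwidth $W$ and SNR $\gamma_j(t)$. The idle sets and rates together form the *environment* $\omega$.

Channel $j$ *carries* $h$ bits in $[a,b]$ if it is idle throughout $[a,b]$ and $\int_a^b r_j\ge h$. For $h>0$, let

$$\varphi_j(t;h)=\min\{b:\ \text{channel } j \text{ carries } h \text{ bits in } [a,b] \text{ for some } a\ge t\},$$

with value $\infty$ if there is no such $b$. This function is nondecreasing in $t$ and exceeds every finite $t$.

Packets have $H$ bits. Each must be sent in one uninterrupted attempt on one channel, so both a PU arrival and a handoff destroy the attempt. A *clairvoyant* user knows $\omega$ and has one transmitter. The earliest time at which it can deliver a packet available at time $t$ is

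$$C(t)=\min_j\varphi_j(t;H).$$

Its EDT for a packet arriving at time $0$ is $T^*_{ED}=C(0)$. The iterate $C^n(0)$ is the earliest time at which it can deliver $n$ packets, and $C^n(0)\to\infty$.

The *causal* SU also has one transmitter, tuned to one channel at a time. It observes the past and present of all channels and may use private randomness, on which the environment does not depend. Handoffs take no time. The SU has speed $s\ge1$, meaning that an attempt succeeds once its channel has carried $H/s$ bits. Equivalently, its packets are $s$ times shorter. Its EDT is denoted by $T_{ED}$.

A random environment is *stationary* if its law is invariant under time shifts. The channels may be dependent, non-Markov and heavy-tailed. We seek the smallest factor that can be guaranteed for $E[T_{ED}]/E[T^*_{ED}]$ over stationary environments with $E[T^*_{ED}]<\infty$. For $N=1$ and $s=1$, the continuous-sensing SU of [1] already has $T_{ED}=T^*_{ED}$, so we assume $N\ge2$.

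Put $k=\lfloor s\rfloor$ and $S_n(u)=\sum_{i<n}u^i/i!$, with $S_0=0$. For $0\le y\le1$, define

$$V_y=\int_0^\infty e^{-(N-1+y)u}S_k(u)^N\,du,\qquad R=1+\frac{2}{V_0}. \tag{1}$$

We use the convention $0^0=1$.

## III. Extended Delivery Time Analysis

We first construct the handoff rule and prove that it is optimal. We then consider channels without fading, followed by periodic sensing.

### A. Continuous Sensing

#### 1) The handoff rule

The rule runs in consecutive *rounds*. From the start of a round, the SU simulates on each channel a backlogged user of speed $s$ that never leaves that channel. Each delivery by this user is a *tick* of the channel. For a round starting at $t$, the ticks of channel $j$ are thus the iterates of $\varphi_j(\cdot\,;H/s)$ from $t$. Simultaneous ticks are processed in order of channel index.

The round ends when some channel ticks for the $k$th time. Call this time $F(t)$. The map $F$ is nondecreasing. An interval carrying $H$ bits splits into $k$ intervals that each carry at least $H/s$ bits, so

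$$F(t)\le C(t),\qquad\text{and hence}\qquad F^n(0)\le C^n(0). \tag{2}$$

Let $x=(x_1,\dots,x_N)$ count the ticks in the current round, and call $x$ *open* if every $x_j<k$. Fix $y\in[0,1]$, put $\theta=N-1+y$, and define

$$V(x)=\int_0^\infty e^{-\theta u}\prod_j S_{k-x_j}(u)\,du,\qquad g(x)=1+(1-y)V(x).$$

Then $V(0)=V_y$, while $V=0$ and $g=1$ at the end of a round. Let $\mathbf e_l$ be the $l$th unit vector. For open $x$, set

$$d_l(x)=V(x)-V(x+\mathbf e_l)=\int_0^\infty e^{-\theta u}\frac{u^{k-x_l-1}}{(k-x_l-1)!}\prod_{j\ne l}S_{k-x_j}(u)\,du. \tag{3}$$

The integral shows that $d_l(x)$ is positive and is nonincreasing in $x_j$ for each $j\ne l$.

For $n\ge1$ we have $S_n'=S_{n-1}$ and $S_n(0)=1$. Integration by parts therefore gives $\sum_lV(x+\mathbf e_l)=\theta V(x)-1$ for open $x$. It follows that

$$\sum_l d_l(x)=g(x),\qquad \sum_l g(x+\mathbf e_l)=\theta g(x). \tag{4}$$

**Rule $\Pi_y$.**

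1. At the start of each round, tune to a uniformly random channel.
2. Suppose that channel $j$ ticks and takes the count from $x$ to an open vector $x+\mathbf e_j$. If the SU is on $j$, it stays. If it is on $l\ne j$, it stays with probability $d_l(x+\mathbf e_j)/d_l(x)$ and otherwise hands off to $j$.
3. Transmit whenever a packet is waiting and the current channel is idle.

Each random choice uses fresh randomness. The probabilities in step 2 are valid by the monotonicity of (3). They are finite sums, since each integrand is an exponential times a polynomial of degree at most $N(k-1)$.

A *hit* is a tick of the channel to which the SU is tuned when that tick is processed. The SU enters a channel only at a tick of that channel or at the start of a round. At a hit, it has therefore been on the channel since its previous tick, or since the round began. Consequently, **a backlogged SU delivers at least one packet for each hit**.

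**Lemma 1.** Under $\Pi_y$, for every order of ticks, the number $Z$ of hits in a completed round satisfies

$$E[y^Z]=\frac1{1+(1-y)V_y}. \tag{5}$$

For $y=1$, it also satisfies $E[Z]=V_1$.

*Proof.* Let $Z_x$ be the number of hits when the count has reached $x$. We show by induction along the ticks that, for open $x$,

$$E\big[y^{Z_x}\,\mathbf 1\{\text{SU is on } l\}\big]=\frac{d_l(x)}{g(0)}\quad\text{for all } l. \tag{6}$$

At $x=0$, both sides equal $1/N$ by symmetry and (4).

Suppose that (6) holds at $x$ and that channel $j$ ticks. The quantity $y^{Z_x}$ is multiplied by $y$ exactly when the SU is on $j$. By (4),

$$E\big[y^{Z_{x+\mathbf e_j}}\big]=\frac{g(x)-(1-y)d_j(x)}{g(0)}=\frac{g(x+\mathbf e_j)}{g(0)}. \tag{7}$$

If the round ends, this is (5). Otherwise, step 2 gives (6) at $x+\mathbf e_j$ for every $l\ne j$. Subtracting these equations from (7) and using (4) gives it for $l=j$.

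For $y=1$, (6) says that the tick from $x$ to $x+\mathbf e_j$ is a hit with probability $V(x)-V(x+\mathbf e_j)$. These probabilities telescope to $V_1$. ∎

#### 2) Achievable delay

To pass from failure probabilities to mean delay, we use the following inequality, which is proved in the Appendix. In every stationary environment,

$$E[C^n(0)]\le(2n-1)\,E[C(0)],\qquad n\ge1. \tag{8}$$

**Lemma 2.** Let the environment be stationary with $E[T^*_{ED}]<\infty$. Suppose that a policy satisfies $\Pr[T_{ED}>C^n(0)\mid\omega]\le q^n$ for all $n\ge1$, where $0\le q<1$ is a constant. Then

$$E[T_{ED}]\le\frac{1+q}{1-q}\,E[T^*_{ED}].$$

*Proof.* By (8), all $C^n(0)$ are finite almost surely. Integrating the conditional tail of $T_{ED}$ gives

$$E[T_{ED}\mid\omega]\le\sum_{n\ge0}q^n\big(C^{n+1}(0)-C^n(0)\big)=\sum_{n\ge1}(1-q)q^{n-1}C^n(0).$$

Take expectations, apply (8), and use $\sum_{n\ge1}(1-q)q^{n-1}(2n-1)=(1+q)/(1-q)$. ∎

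**Theorem 1.** Under $\Pi_0$, for every fixed environment and every $n\ge1$,

$$\Pr[T_{ED}>C^n(0)]\le(1+V_0)^{-n}. \tag{9}$$

In every stationary environment with $E[T^*_{ED}]<\infty$,

$$E[T_{ED}]\le R\,E[T^*_{ED}]. \tag{10}$$

*Proof.* We may assume $C^n(0)<\infty$. By (2), the first $n$ rounds end by that time. The ticks and round boundaries depend only on the environment, so the hit counts of different rounds are independent. By Lemma 1, each count is zero with probability $1/(1+V_0)$. This proves (9). Lemma 2 with $q=1/(1+V_0)$ gives (10). ∎

#### 3) Converse

Generate a random word $w$ over $\{1,\dots,N\}$ as follows. When the letter counts are $x$, the next letter is $j$ with probability

$$\frac{g(x+\mathbf e_j)}{\theta g(x)}. \tag{11}$$

These probabilities sum to one by (4). Stop when some letter has occurred $k$ times. The word then has at most $M=N(k-1)+1$ letters.

**Lemma 3.** Suppose that each letter is guessed from the earlier letters and from information independent of $w$. For every guessing strategy, the number $Z$ of correct guesses satisfies (5). For $y=1$, the letters are uniform, $E[Z]=V_1$, and the mean length of $w$ is $NV_1$.

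*Proof.* Let $Z'$ be the current score and $l$ the next guess. The process $y^{Z'}/g(x)$ is a martingale, because

$$\sum_j\frac{g(x+\mathbf e_j)}{\theta g(x)}\cdot\frac{y^{\mathbf 1\{j=l\}}}{g(x+\mathbf e_j)}=\frac{N-1+y}{\theta g(x)}=\frac1{g(x)}.$$

It starts at $1/g(0)$ and ends at $y^Z$, which gives (5).

For $y=1$ we have $g\equiv1$, so the letters are uniform. Each letter raises the score by $1/N$ in conditional mean. By (4), it also lowers $V(x)$ by $1/N$ in conditional mean. Since $V$ falls from $V_1$ to $0$, both remaining claims follow. ∎

We turn the word into a piece of environment called a *contest*. A contest lasts $\varepsilon<1$ time units, during which all channels are idle. Divide it into equal parts numbered $0,\dots,2M$.

- In part $0$, every channel carries exactly $H/(k+1)$ bits.
- In part $2n$, for $1\le n\le|w|$, channel $w_n$ carries exactly $H/(k+1)$ bits.
- All other rates are zero.

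Between contests, all channels are busy.

The channel whose letter occurs $k$ times carries $H$ bits, so the clairvoyant user can deliver a packet in every contest.

For a causal SU, regard its channel at the midpoint of part $2n-1$ as a guess of $w_n$. Since $H/s>H/(k+1)$, a successful attempt must draw bits from at least two parts. If the later one is part $2n$, the attempt occupies channel $w_n$ throughout part $2n-1$, so that guess is correct. Distinct attempts cannot share this part. Hence the number of deliveries in a contest is at most $Z$.

**Theorem 2.** For every $\delta>0$, there is a stationary environment in which every causal policy of speed $s$, even one that knows the law of the environment, has

$$E[T_{ED}]\ge(R-\delta)\,E[T^*_{ED}].$$

There is also a random environment in which every such policy has $\Pr[T_{ED}>C^n(0)]\ge(1+V_0)^{-n}$ for all $n$.

*Proof.* Use independent contests with $y=0$. By Lemma 3, whatever happened earlier, a contest yields no delivery with probability at least $f=1/(1+V_0)$. Starting contests at times $1,2,\dots$ proves the second claim.

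For the first claim, start contests at the times $U+i$, $i\in\mathbb Z$, with $U$ uniform on $[0,1)$. This environment is stationary, and $E[T^*_{ED}]\le\frac12+\varepsilon$.

If $U<1-\varepsilon$, the packet arrives between contests. Its EDT is then at least $U$ plus the number of contests lost before delivery. That number has conditional mean at least $f/(1-f)=1/V_0$. Therefore

$$E[T_{ED}]\ge(1-\varepsilon)\Big(\frac{1-\varepsilon}2+\frac1{V_0}\Big).$$

As $\varepsilon\to0$, the ratio of the two bounds tends to $(1+f)/(1-f)=R$. ∎

Theorems 1 and 2 show that $R$ is the exact minimax ratio. Knowing the traffic statistics does not improve it. Randomization, on the other hand, is essential for (9). Against a deterministic policy, every letter can be chosen to differ from the guess, and the packet is then never delivered.

For $s<2$ we have $V_0=1/(N-1)$, so $R=2N-1$. Table I gives further values computed from (1). It also lists $V_1$, which Section IV identifies as the worst-case throughput ratio.

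**Table I. Delay ratio $R$ and throughput ratio $V_1$.**

| $N$ | $R$, $s=1$ | $R$, $s=2$ | $R$, $s=3$ | $V_1$, $s=1$ | $V_1$, $s=2$ | $V_1$, $s=3$ |
|---|---|---|---|---|---|---|
| 2 | 3 | 1.40 | 1.11 | 0.5 | 1.25 | 2.06 |
| 4 | 7 | 2.24 | 1.40 | 0.25 | 0.80 | 1.47 |
| 8 | 15 | 3.50 | 1.86 | 0.125 | 0.53 | 1.07 |

For a general estimate, note that

$$-\frac{d}{du}\ln\big(e^{-u}S_k(u)\big)=\frac{u^{k-1}}{(k-1)!\,S_k(u)}\le\frac{u^{k-1}}{(k-1)!}.$$

Thus $e^{-u}S_k(u)\ge e^{-u^k/k!}$. Using $k!\ge e(k/e)^k$ and $\Gamma(1+1/k)\ge e^{-1/k}$, we obtain

$$V_0\ge V_1\ge\Big(\frac{k!}N\Big)^{1/k}\Gamma\Big(1+\frac1k\Big)\ge\frac{k}{eN^{1/k}},\qquad R\le1+\frac{2eN^{1/k}}k. \tag{12}$$

### B. Channels without Fading

The contests above use time-varying rates. Suppose now that all channels have the same constant rate, so that a packet takes time $T_{tr}$ at speed one. Primary traffic alone still forces a loss of the same order.

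**Theorem 3.** Assume equal constant rates.

(a) Let $m=\lfloor N^{1/k}\rfloor$ and $R'=\max\{1,\,2m/k-1\}$. For every $\delta>0$, there is stationary primary traffic for which every causal policy has $E[T_{ED}]\ge(R'-\delta)E[T^*_{ED}]$. Moreover, $R'=R$ for $s<2$, and $R\le12R'$ for all $s$.

(b) Let the channels be independent stationary copies of the Markov channel of [1], with mean busy period $\lambda$ and mean idle period $\mu$. If $T_{tr}=\mu\ln N$, every causal policy has

$$\frac{E[T_{ED}]}{E[T^*_{ED}]}\ge c\,\frac{N^{1/s}-1}{\ln N},$$

where $c>0$ depends only on $\lambda/\mu$.

*Proof.* (a) Use contests of length $T_{tr}$ that begin with $m^k$ idle channels and the rest busy. The times $iT_{tr}/(k+1)$, $1\le i\le k$, within a contest are its epochs. Immediately after each epoch, the channels still idle are split into $m$ equal groups. All but one uniformly chosen group become busy for the rest of the contest. One channel survives throughout, so the clairvoyant user succeeds.

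A successful attempt lasts $T_{tr}/s>T_{tr}/(k+1)$, so it has an epoch in its interior. Given the past, the channel occupied at an epoch survives it with probability at most $1/m$. A contest is therefore lost with probability at least $f=(1-1/m)^k$.

Space independent contests $T_{tr}/\varepsilon$ apart, with a uniform offset. As in Theorem 2, the resulting lower bound on the ratio tends to $(1+f)/(1-f)$. This is at least $R'$, because $1-f\le\min\{1,k/m\}$.

For $k=1$ we have $R'=2N-1=R$. In general $N^{1/k}\le2m$, so (12) gives $R\le1+2e(R'+1)\le12R'$.

(b) While the SU transmits, the PU on its channel returns at rate $1/\mu$, regardless of the past. On a clock that runs only during transmission, interruptions thus form a Poisson process. Delivery requires a gap of length $T_{tr}/s$ in this process. The first such gap is completed at mean time $\mu(e^{T_{tr}/(s\mu)}-1)$, which is the mean service time in [1] with waiting slots of zero length. Hence $E[T_{ED}]\ge\mu(N^{1/s}-1)$.

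Put $\pi_0=\mu/(\lambda+\mu)$ and divide time into blocks of length $2T_{tr}$. Whatever its state at the start of a block, a channel is idle at the midpoint with probability at least

$$\pi_0\big(1-e^{-(1/\lambda+1/\mu)T_{tr}}\big)\ge\pi_0/2.$$

It then stays idle for the second half with probability $1/N$. Given the past, each block therefore permits a clairvoyant delivery with probability at least $1-e^{-\pi_0/2}$. This gives $E[T^*_{ED}]\le2\mu\ln N/(1-e^{-\pi_0/2})$, and the claim follows. ∎

Combining (12) with part (b) locates the speed at which knowledge of the future stops mattering. Fix $0<\epsilon<1$ and let $N\to\infty$.

- If $s\ge(1+\epsilon)\ln N/\ln\ln N$, then $R\to1$.
- If $s\le(1-\epsilon)\ln N/\ln\ln N$, the ratio tends to infinity for every causal policy, already on independent Markov channels with $T_{tr}=\mu\ln N$.

### C. Perfect and Imperfect Periodic Sensing

We keep equal constant rates and let all channels be sensed at multiples of $T_s$. We assume that every busy period is longer than $T_s$. As in [1], a busy channel is never reported idle, and the SU notices a returning PU immediately while transmitting. An idle channel is reported busy with probability $p_e<1$, independently at each sensing.

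Let $b=\lceil T_{tr}/(sT_s)\rceil$ and $n_s=\lfloor T_{tr}/T_s\rfloor$. In this subsection only, $k$ denotes any positive integer with $kb<n_s$, and $V_0$ is computed with this $k$.

A *frame* is a run of $b+1$ consecutive idle reports on one channel. A channel now ticks at the end of the first frame that begins no earlier than its previous tick, or than the start of the round. The SU follows $\Pi_0$ with these ticks. When not already transmitting, it starts an attempt at each idle report on its channel.

Let $\beta$ be the probability that $n_s$ consecutive reports on an idle channel produce fewer than $k$ ticks. Then $\beta\le1-(1-p_e)^{kb+1}<1$.

**Theorem 4.** Under these assumptions, for all stationary primary traffic with $E[T^*_{ED}]<\infty$,

$$E[T_{ED}]\le\Big(\frac{2(1+1/V_0)}{1-\beta}-1\Big)E[T^*_{ED}].$$

With perfect sensing, $\beta=0$ and the factor is $1+2/V_0$.

*Proof.* No busy period fits between consecutive reports. A channel is thus idle throughout each frame, and a frame lasts at least $T_{tr}/s$. A hit therefore still implies delivery. Given the environment and the reports, the round-end map $F$ is nondecreasing, and Lemma 1 applies unchanged.

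The $i$th clairvoyant transmission lies in $[C^{i-1}(0),C^i(0)]$. With its left endpoint removed, it contains at least $n_s$ sensing instants, and these sets of instants are disjoint for different $i$. Call $i$ *good* if the first $n_s$ of these reports produce $k$ ticks. Given $\omega$, the indices are good independently, each with probability $1-\beta$.

For good $i$ we have $F(C^{i-1}(0))\le C^i(0)$. If $G$ of the first $n$ indices are good, monotonicity gives $F^G(0)\le C^n(0)$. Hence

$$\Pr[T_{ED}>C^n(0)\mid\omega]\le E\big[(1+V_0)^{-G}\big]=\Big(\beta+\frac{1-\beta}{1+V_0}\Big)^n.$$

Lemma 2 completes the proof. ∎

For noninteger $s$ and sufficiently small $T_s$, we may take $k=\lfloor s\rfloor$. Perfect periodic sensing then retains the guarantee $R$.

## IV. Application to Secondary Queuing Analysis

We return to continuous sensing, arbitrary rates and $k=\lfloor s\rfloor$. Packets wait in a first-in-first-out buffer. We first find the throughput that can be guaranteed and then bound the backlog.

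### A. Saturation Throughput

By Lemma 3, $NV_1$ is the mean number of uniform draws from $N$ values until some value has appeared $k$ times. This is the generalized birthday problem of [16]. Let $n^*(t)=\max\{n:C^n(0)\le t\}$ be the largest number of clairvoyant deliveries by time $t$.

**Theorem 5.** In every fixed environment, a backlogged SU using $\Pi_1$ delivers at least $V_1n^*(t)$ packets in expectation by time $t$. No causal policy can guarantee a larger factor, even asymptotically as $t\to\infty$.

*Proof.* By (2), at least $n^*(t)$ rounds end by time $t$. By Lemma 1, each has $V_1$ hits in expectation.

Conversely, use independent contests with $y=1$. The clairvoyant user delivers a packet in each. By Lemma 3, a causal SU delivers at most $V_1$ packets per contest in expectation. ∎

The least speed that guarantees the clairvoyant throughput is therefore the least integer $k$ for which the birthday waiting time has mean at least $N$. By Table I, it is $2$ for two channels and $3$ for four or eight channels.

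### B. Queuing Analysis

Let the buffer be empty at time $0$, with arrivals at times $a_1\le a_2\le\cdots$. Let $Q(t)$ be the number of packets held by the causal SU. Let $Q^*(t)$ be the corresponding number for any clairvoyant schedule, which may also know the arrival times.

The SU maintains a *virtual queue*, of length $Q^\circ(t)$, whose departure times are

$$D_n=F\big(\max\{a_n,D_{n-1}\}\big),\qquad D_0=0.$$

The $n$th successful clairvoyant transmission cannot begin before $a_n$, nor before the previous one ends. Induction with (2) therefore gives

$$Q^\circ(t)\le Q^*(t). \tag{13}$$

Each virtual service is run as one round of $\Pi_y$, called a *service round*. While the virtual queue is empty, the SU runs consecutive *spare rounds*, abandoning the current one at the next arrival. It follows steps 1 and 2 even when its own buffer is empty. This procedure is causal, and its round boundaries depend only on the environment and the arrivals.

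The function $yV_y$ is continuous and runs from $0$ to $V_1$ on $[0,1]$. If $V_1>1$, choose $y\in(0,1)$ with $yV_y=1$, and put $\eta=y/(1-y)$. Equation (5) then becomes

$$E[y^Z]=y. \tag{14}$$

**Theorem 6.**

(a) Suppose $V_1>1$, and use the policy just described. For every fixed environment and arrival sequence, every $t$, and every integer $h\ge1$,

$$\Pr[Q(t)\ge Q^*(t)+h]\le y^h. \tag{15}$$

For every fixed environment, Poisson arrivals of any rate, and every horizon $L$,

$$\int_0^LE[Q(t)]\,dt\le(1+5\eta+2\eta^2)\int_0^LE[Q^*(t)]\,dt. \tag{16}$$

(b) Suppose $V_1<1$. There are a stationary environment and a Poisson arrival rate for which a clairvoyant schedule keeps $E[Q^*(t)]$ bounded, while $E[Q(t)]$ grows linearly under every causal policy.

*Proof of (a).* We first bound the lag behind the virtual queue and then integrate it over time.

*Step 1: the lag.* Condition on the arrivals. Number the completed rounds, and let $Z_i$ be the number of hits in round $i$. Put $\sigma_i=1$ for a service round and $\sigma_i=0$ for a spare round. Let $\Delta_i$ count the packets that have left the virtual queue, but remain undelivered, at the end of round $i$.

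Every packet that has left the virtual queue by then had arrived by the start of round $i$. If $\Delta_i>0$, the SU was backlogged with such packets throughout the round, so it delivered at least $Z_i$ of them. With $\Delta_0=0$, this gives $\Delta_i\le\max\{\Delta_{i-1}+\sigma_i-Z_i,\,0\}$. Hence

$$\Delta_i\le\max_{0\le m\le i}\ \sum_{l=i-m+1}^{i}(\sigma_l-Z_l). \tag{17}$$

The $Z_l$ are independent. By (14), the products $\prod_{l=i-m+1}^{i}y^{Z_l-1}$ form a nonnegative martingale in $m$ with mean one.

Suppose that the last $r$ completed rounds are spare. A sum in (17) that reaches $h\ge1$ must include all of them, so the corresponding product is at least $y^{-(h+r)}$. Doob's maximal inequality yields

$$\Pr[\Delta_i\ge h]\le y^{h+r},\qquad E[\Delta_i]\le\eta\,y^r. \tag{18}$$

If exactly $i$ rounds have been completed by time $t$, then $Q(t)\le Q^\circ(t)+\Delta_i$. Together with (13), this proves (15).

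*Step 2: two lower bounds on the virtual backlog.* Let the arrival rate be $\nu$, and put $J=\int_0^LE[Q^\circ(t)]\,dt$. Define $t_i=F^i(0)$, and call $[t_i,t_{i+1})$ cell $i$. For $t_i\le L$, let $\xi_i$ be the length of the part of cell $i$ inside $[0,L]$, and let $p_i$ be the probability that the cell contains a virtual departure. Set $\xi_i=p_i=0$ for all other $i$.

A virtual service that starts at or after $t_i$ ends at or after $t_{i+1}$. A packet arriving in cell $i$ therefore remains until that cell ends, which gives

$$J\ge\frac\nu2\sum_i\xi_i^2.$$

For the same reason, cell $i$ contains at most one departure, and the departing packet arrived before $t_i$. Let $W_i$ be its age at time $t_i$, with $W_i=0$ if there is no departure. An arrival in $[t_i-u,t_i)$ has probability at most $\nu u$, so $\Pr[W_i>u]\ge p_i-\nu u$. Integrating gives $E[W_i]\ge p_i^2/(2\nu)$. Different cells involve different packets, so

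$$J\ge\frac1{2\nu}\sum_ip_i^2.$$

By the Cauchy–Schwarz inequality,

$$\sum_ip_i\,\xi_{i+l}\le2J\quad\text{for every } l\ge0. \tag{19}$$

*Step 3: integration.* When $Q^\circ(t)>0$, (18) bounds the conditional mean lag by $\eta\le\eta Q^\circ(t)$. These times contribute at most $\eta J$.

There is no lag before the first arrival. At any later time with $Q^\circ(t)=0$, let $D$ be the last virtual departure. If $t\in[F^r(D),F^{r+1}(D))$, the last $r$ completed rounds are spare. The conditional mean lag is then at most

$$\eta y^r=\eta(1-y)\sum_{n\ge0}y^n\,\mathbf 1\{t<F^{n+1}(D)\}.$$

If $D$ lies in cell $i$, the interval $[D,F^{n+1}(D))$ is covered by cells $i,\dots,i+n+1$. By (19), the expected total length of these intervals inside $[0,L]$, summed over all departures, is at most $2(n+2)J$. These times therefore contribute at most

$$\eta(1-y)\sum_{n\ge0}2(n+2)y^nJ=\eta(4+2\eta)J.$$

Adding both contributions to $J$ and using (13) proves (16).

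*Proof of (b).* Use the stationary contests of Theorem 2 with $y=1$, and take $V_1<\nu<1$. The clairvoyant user can serve one waiting packet per contest. This is a discrete-time queue with unit service and Poisson input of mean $\nu<1$, so its mean length is bounded.

At most $t+2$ contests meet $[0,t]$. By Lemma 3, every causal policy has $E[Q(t)]\ge\nu t-V_1(t+2)$. ∎

By Little's law, (16) also bounds the ratio of mean packet delays whenever the long-run averages exist. Its factor depends only on $N$ and $\lfloor s\rfloor$, so it stays bounded up to the stability limit of the clairvoyant queue. Since $y=1/V_y\le1/V_1$, (12) shows that the factor tends to one as $N\to\infty$ with $s\ge(1+\epsilon)\ln N/\ln\ln N$.

## V. Conclusion

For non-work-preserving transmission with continuous monitoring of all channels and instantaneous handoffs, we found the exact worst-case loss in mean EDT and in throughput relative to a clairvoyant user. Both are given by the integral (1), and both are attained by explicit randomized rules that need no traffic statistics. When the throughput ratio exceeds one, the same family of rules controls the backlog at every Poisson load.

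The exact lower bounds use fading. Without fading and for $s\ge2$, we determined the delay ratio only up to an absolute constant. The factors for periodic sensing and for the average backlog are upper bounds, and we do not claim that they are optimal.

## Appendix

We prove (8) by adapting the deletion argument of [14]. Fix an environment and a finite set $\mathcal T$ of times. Call two times $t<u$ *$n$-close* if $u<C^n(t)$, and let $c_n$ be the number of $n$-close pairs in $\mathcal T$. We show by induction on $|\mathcal T|$ that

$$c_n\le(2n-1)c_1+(2n-2)|\mathcal T|. \tag{20}$$

The empty set is trivial. Otherwise, choose $t\in\mathcal T$ with the largest number $m$ of 1-close partners. Every subset of $\mathcal T$ whose points are pairwise 1-close then has at most $m+1$ points.

A point that is $n$-close but not 1-close to $t$ belongs, for some $1\le i<n$, to one of the sets

$$\{u\in\mathcal T:\ C^i(t)\le u<C^{i+1}(t)\},\qquad\{u\in\mathcal T:\ C^i(u)\le t<C^{i+1}(u)\}.$$

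The points of each set are pairwise 1-close. For $u<u'$ in the first set, monotonicity gives $C(u)\ge C^{i+1}(t)>u'$. For $u<u'$ in the second set, $C(u)\le u'$ would imply $C^{i+1}(u)\le C^i(u')\le t$, a contradiction.

Thus $t$ has at most

$$m+(2n-2)(m+1)=(2n-1)m+2n-2$$

$n$-close partners. Deleting $t$ lowers $c_1$ by exactly $m$, so the induction hypothesis gives (20).

Now let the environment be stationary, and take $\mathcal T=\{\tau,2\tau,\dots,K\tau\}$ with $\tau>0$. Then

$$E[c_n]=\sum_{i=1}^{K-1}(K-i)\Pr[C^n(0)>i\tau].$$

Take expectations in (20), divide by $K$, and let $K\to\infty$. Monotone convergence gives

$$\sum_{i\ge1}\Pr[C^n(0)>i\tau]\le(2n-1)\sum_{i\ge1}\Pr[C(0)>i\tau]+2n-2.$$

For any $X\ge0$, the sum $\tau\sum_{i\ge1}\Pr[X>i\tau]$ lies between $E[X]-\tau$ and $E[X]$. Multiplying by $\tau$ and letting $\tau\to0$ proves (8). ∎

## References

[1] M. Usman, H.-C. Yang and M.-S. Alouini, "Extended delivery time analysis for non-work-preserving packet transmission in cognitive environment," arXiv:1409.0911, 2014.

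[2] M. Usman, H.-C. Yang and M.-S. Alouini, "Extended delivery time analysis for cognitive packet transmission with application to secondary queuing analysis," arXiv:1409.1628, 2014.

[3] F. Borgonovo, M. Cesana and L. Fratta, "Throughput and delay bounds for cognitive transmissions," in *Advances in Ad Hoc Networking*, Springer, 2008.

[4] L.-C. Wang, C.-W. Wang and C.-J. Chang, "Modeling and analysis for spectrum handoffs in cognitive radio networks," *IEEE Trans. Mobile Comput.*, vol. 11, 2012.

[5] S. Chen, L. Tong and Q. Zhao, "Delay optimal multichannel opportunistic access," arXiv:1108.0128, 2011.

[6] J. Hu, V. Doshi and D. Y. Eun, "Minimizing file transfer time in opportunistic spectrum access model," arXiv:2210.02557, 2022.

[7] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[8] T. Jurdzinski, D. R. Kowalski and K. Lorys, "Online packet scheduling under adversarial jamming," arXiv:1310.4935, 2013.

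[9] M. Böhm, Ł. Jeż, J. Sgall and P. Veselý, "On packet scheduling with adversarial jamming and speedup," arXiv:1705.07018, 2017.

[10] B. Awerbuch, Y. Azar, A. Fiat and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," in *Proc. ACM STOC*, 1996.

[11] J. Abernethy, M. K. Warmuth and J. Yellin, "Optimal strategies from random walks," in *Proc. COLT*, 2008.

[12] J. Abernethy and M. K. Warmuth, "Repeated games against budgeted adversaries," in *Proc. NIPS*, 2010.

[13] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[14] N. Alon and R. Yuster, "The 123 theorem and its extensions," *J. Combin. Theory Ser. A*, vol. 72, 1995.

[15] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

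[16] M. S. Klamkin and D. J. Newman, "Extensions of the birthday surprise," *J. Combin. Theory*, vol. 3, 1967.
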